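\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\epsilon}
\newcommand{\Vd}{\dot V}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\IP}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Stochastic Approximation without a Bounded Hessian:\\
Sharp Step Size Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

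\begin{document}
\maketitle

\begin{abstract}
Vidyasagar has shown that square-summable step sizes keep the stochastic
approximation (SA) algorithm almost surely bounded, provided that the
associated ODE has a nonincreasing Lyapunov function with quadratic growth
and a bounded Hessian. We determine what happens when the Hessian bound is
weakened. Suppose that the gradient of the Lyapunov function has H\"older
exponent $\beta<1$, and that the vector field has smoothness $r$. We find
an explicit exponent $p(r,\beta)<2$ such that nonincreasing $p$-summable
step sizes suffice, and we show by examples that it is optimal for every
$r$ and $\beta$. It equals $(3-\beta)/(2-\beta)$ for Lipschitz fields, and
$(3+\beta)/2$ under Vidyasagar's condition on the second derivatives of
the field. Further smoothness does not help. For instance, there is an
explicit, globally Lipschitz, rational vector field on $\R^3$ whose
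trajectories never grow by more than $14\%$, and for which SA with standard
Gaussian noise and step sizes of order $t^{-2/3}$ tends to infinity almost
surely. The same thresholds govern convergence when the Lyapunov function
is strictly decreasing.
\end{abstract}

\section{Introduction}\label{sec:intro}

The stochastic approximation (SA) algorithm of Robbins and Monro \cite{RM}
looks for a zero of a map $\f:\R^d\to\R^d$ by means of the recursion
\begin{equation}\label{eq:SA}
\bth_{t+1}=\bth_t+\al_t\,(\f(\bth_t)+\bxi_{t+1}),
\end{equation}
where $\al_t$ is the step size and $\bxi_{t+1}$ is the measurement error.
One wants to know whether the iterates remain bounded, and whether they
converge. The classical conditions on the step sizes are
$\sum_t\al_t^2<\infty$ and $\sum_t\al_t=\infty$.

Borkar and Meyn \cite{BM} derive boundedness from the stability of a
scaling limit of the ODE $\dot\bth=\f(\bth)$. The martingale approach,
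which goes back to Gladyshev \cite{Glad} and to Robbins and Siegmund
\cite{RS}, works instead with a Lyapunov function $V$. In the version due
to Vidyasagar \cite{MV}, square summability alone gives boundedness, as
long as $V$ is comparable to $\nm{\bth}^2$, does not increase along the
ODE, and has a \emph{globally bounded Hessian}. A Hessian bound, or its
one-sided form, is also assumed in \cite{Kamal} and in the recent study
\cite{NNNM} of general noise moments. The converse theorem of Corless and
Glielmo \cite{CG} supplies only a bound on the \emph{gradient} of $V$. For
this reason a new converse theorem is proved in \cite{MV}, for
exponentially stable systems.

It is therefore natural to ask whether the Hessian bound is needed by the
algorithm, or merely by the proof. The closest earlier results give
sufficient conditions. If $\nabla V$ is $\beta$-H\"older, then a one-step
expansion of $V$ leads to the condition $\sum_t\al_t^{1+\beta}<\infty$;
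see Lei, Hu, Li and Tang \cite{Lei} for gradient systems. Nguyen and
Maguluri \cite{NM} treat Lipschitz fields and nonsmooth $V$ by means of
Moreau envelopes. Under exponential stability they recover the classical
conditions. Under the decay condition $\Vd\le-\gamma V^c$ they obtain
almost sure convergence for a range of step sizes $t^{-\lambda}$ with
$\lambda>2/3$. Neither paper shows that anything beyond square summability
is necessary.

Here we show that more is necessary, and we find how much more. The answer
depends on the smoothness of both $V$ and $\f$. For step sizes of order
$t^{-\lambda}$ with $1/2<\lambda\le1$, it is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c}
Smoothness of $\f$ & Boundedness is guaranteed if and only if\\ \hline
$\beta$-H\"older, $\beta>0$ & $\lambda>1/(1+\beta)$\\
Lipschitz & $\lambda>(2-\beta)/(3-\beta)$\\
$C^{1+\beta}$, $C^2$, or rational & $\lambda>2/(3+\beta)$
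\end{tabular}
\end{center}
The value $\beta=0$ stands for the gradient bound of \cite{CG}, and
$\beta=1$ for the Hessian bound of \cite{MV}. Each threshold equals $1/2$
only when $\beta=1$. Most of the work lies in two constructions that prove
the ``only if'' statements. Both convert zero-mean noise into a steady
increase of $V$.

Section \ref{sec:main} lists the assumptions, recalls the relevant known
theorems, and states and discusses the new ones. These are proved in
Section \ref{sec:proofs} and illustrated in Section \ref{sec:ex}. Some
open questions are collected in Section \ref{sec:conc}.

\section{Statements of Main Results}\label{sec:main}

\subsection{List of Assumptions}

We place the zero of interest at the origin. Norms are Euclidean unless
indicated otherwise, and
\[
\rho(\bth):=(1+\nm{\bth}^2)^{1/2},\qquad
\Vd(\bth):=\IP{\nabla V(\bth)}{\f(\bth)} .
\]
The initial point $\bth_0$ is deterministic. Throughout, the step sizes
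$\al_t\in(0,1)$ are deterministic and \emph{nonincreasing}. The
$\sigma$-algebra $\F_t$ represents the history up to time $t$.

Let $0<r\le2$ and $0\le\beta\le1$. In the first two assumptions, $\bth$ is
arbitrary, and $\bet$ is any vector with $\nm{\bet}=h\rho(\bth)$, where
$h\le1/2$.
\begin{itemize}
\item[{(F$[r]$)}] $\f(\bz)=\bz$, $\nm{\f(\bth)}\le L\rho(\bth)$, and
$\nm{\f(\bth+\bet)-\f(\bth)}\le L\rho(\bth)h^{\min\{r,1\}}$.
If $r>1$, then in addition $\f$ is $C^1$ and
\[
\nm{\f(\bth+\bet)-\f(\bth)-\nabla\f(\bth)\bet}\le L\rho(\bth)h^r .
\]
\item[{(V$[\beta]$)}] There are a locally Lipschitz function $V$ and
constants $c_1,c_2,M>0$ such that
\[
c_1\nm{\bth}^2\le V(\bth)\le c_2\nm{\bth}^2,\qquad
\nm{\nabla V}\le M\rho\ \text{ a.e.},\qquad \Vd\le0\ \text{ a.e.}
\]
If $\beta>0$, then in addition $V$ is $C^1$ and
$\nm{\nabla V(\bth+\bet)-\nabla V(\bth)}\le M\rho(\bth)h^\beta$.
\item[(S)] This function satisfies $\Vd(\bth)\le-\phi(\nm{\bth})$ a.e.,
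where $\phi(0)=0$ and $\phi$ has a positive infimum on each compact subset
of $(0,\infty)$. Such $\phi$ form the class $\mathcal B$ of \cite{MV}.
\item[(N1)] $E(\bxi_{t+1}|\F_t)=\bz$.
\item[(N2)] $E(\nm{\bxi_{t+1}}^2|\F_t)\le\sigma^2\rho(\bth_t)^2$.
\end{itemize}
A globally Lipschitz field that vanishes at $\bz$ satisfies (F$[1]$). If
it is also $C^2$ and $\nm{\bth}\,\nm{\nabla^2\f(\bth)}$ is bounded, which
is Assumption (F4) of \cite{MV}, then it satisfies (F$[2]$).

\subsection{Restatement of the Theorem of Vidyasagar}

\begin{theorem}[{\cite[Theorem 5]{MV}}]\label{thm:MV}
Let $\f$ be globally Lipschitz with $\f(\bz)=\bz$, and assume (N1) and
(N2). Let (V$[1]$) hold with a $C^2$ function $V$ whose Hessian is bounded.
\begin{enumerate}
\item If $\sum_t\al_t^2<\infty$, then $\sup_t\nm{\bth_t}<\infty$ almost
surely.
\item If also (S) holds and $\sum_t\al_t=\infty$, then $\bth_t\to\bz$
almost surely.
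\end{enumerate}
\end{theorem}

This theorem does not require monotone step sizes. By
\cite[Theorem 6]{MV}, such a $V$ exists if $\f$ is $C^2$, globally
Lipschitz and satisfies (F4), and the origin is globally exponentially
stable.

\subsection{Preliminaries}

\begin{theorem}[\cite{RS}]\label{thm:RS}
Let $z_t,\psi_t$ be nonnegative adapted processes, and let $\eta_t\ge0$ be
a summable deterministic sequence. If
$E(z_{t+1}|\F_t)\le(1+\eta_t)z_t+\eta_t-\psi_t$ for all large $t$, then
almost surely $z_t$ has a finite limit and $\sum_t\psi_t<\infty$.
\end{theorem}

To prove divergence we use a standard form of the strong law.

\begin{lemma}\label{lem:drift}
Let $d_t>0$ be deterministic, with $\sum_td_t=\infty$. Let $Y_t$ be
$\F_{t+1}$-measurable, with $\mathrm{Var}(Y_t|\F_t)\le Cd_t$. Suppose that,
almost surely, $E(Y_t|\F_t)\ge d_t$ for all large $t$. Then
$\sum_tY_t=+\infty$ almost surely.
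\end{lemma}

\begin{proof}
Put $S_t=\sum_{j\le t}d_j$. Since $\sum_td_t/S_t^2<\infty$, the martingale
$\sum_t(Y_t-E(Y_t|\F_t))/S_t$ converges almost surely. By Kronecker's
lemma, $\sum_{j\le t}(Y_j-E(Y_j|\F_j))=o(S_t)$.
\end{proof}

\subsection{Theorem Statements}

Define
\begin{equation}\label{eq:p}
m:=\min\{1+\beta,\ \max\{r,\beta\}\},\qquad
p=p(r,\beta):=1+\frac{m}{m+1-\beta}.
\end{equation}
Then $1<p\le2$, with $p=2$ exactly when $\beta=1$. The first result shows
how much of Theorem \ref{thm:MV} survives without the Hessian bound.

\begin{theorem}\label{thm:upper}
Assume (F$[r]$), (V$[\beta]$), (N1) and (N2).
\begin{enumerate}
\item If $\sum_t\al_t^p<\infty$, then almost surely $V(\bth_t)$ has a
finite limit, and so $\sup_t\nm{\bth_t}<\infty$.
\item If also (S) holds and $\sum_t\al_t=\infty$, then $\bth_t\to\bz$
almost surely.
\end{enumerate}
\end{theorem}

For $r\le1+\beta$, a single vector field shows that this summability
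condition is necessary.

\begin{theorem}\label{thm:rough}
Let $0\le\beta<1$ and $0<r\le1+\beta$. There is a field $\f$ on $\R^4$
that satisfies (F$[r]$) and (V$[\beta]$) and has the following property.
Whenever $\sum_t\al_t^2<\infty$ and $\sum_t\al_t^p=\infty$, there are an
initial point and a uniformly bounded noise sequence satisfying (N1) for
which $\nm{\bth_t}\to\infty$ almost surely.
\end{theorem}

The next example covers all larger values of $r$. Fix $s\in(0,2)$. For
$\bth=(x_1,x_2,x_3)\in\R^3$, put
\[
\w:=\frac{(x_1^2,x_2^2,x_3^2)}{1+\nm{\bth}^2},\qquad \bb:=(s,2,2),\qquad
G:=\tfrac14w_1^2w_2w_3\nm{\bb\times\w}^2,
\]
and define
\begin{equation}\label{eq:field}
f_i(\bth):=x_iA_i,\qquad
\mathbf A:=\bb\times\w+w_1\bigl(\IP{\w}{\bb}\w-\nm{\w}^2\bb\bigr)
+G\,(1,1,1),
\end{equation}
\begin{equation}\label{eq:V}
V(\bth):=\nm{\bth}^2e^{D},\qquad D:=w_1^{s/2}w_2w_3 .
\end{equation}

\begin{theorem}\label{thm:rational}
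The rational field \eqref{eq:field} has the following properties.
\begin{enumerate}
\item $\nm{\nabla^j\f}=O(\rho^{1-j})$ for each $j\ge0$. In particular,
$\f$ is globally Lipschitz and satisfies (F4).
\item The function \eqref{eq:V} does not increase along the ODE. Hence the
norm of a solution never exceeds $e^{1/8}$ times its initial value. If
$s\ge1$, then (V$[s-1]$) holds.
\item Let the $\bxi_t$ be independent standard Gaussian vectors, and let
$\al_t=\al_0(t+1)^{-\lambda}$ with $1/2<\lambda\le2/(2+s)$. Then
$\nm{\bth_t}\to\infty$ almost surely, from every initial point.
\end{enumerate}
\end{theorem}

Both examples can be made globally asymptotically stable.

\begin{theorem}\label{thm:strict}
Let $0\le\beta<1$ and $0<\delta<1$. Take the field $\f$ of Theorem
\ref{thm:rough}, or that of Theorem \ref{thm:rational} with $s=1+\beta$
and $r=2$. Fix step sizes and an initial point for which that theorem
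asserts divergence. Then there is a positive $C^\infty$ function $\e$ such
that
\[
\tilde\f(\bth):=\f(\bth)-\e(\bth)\bth
\]
satisfies (F$[r]$), (V$[\beta]$) and (S), and SA for $\tilde\f$ tends to
infinity with probability at least $1-\delta$. In the first case this
holds for a suitable uniformly bounded noise satisfying (N1). In the
second case it holds for independent standard Gaussian noise, $\tilde\f$
satisfies (F4), and both $\tilde\f$ and its Lyapunov function are
$C^\infty$.
\end{theorem}

Since $1/p(r,\beta)=2/(3+\beta)$ for $r\ge1+\beta$, these four theorems
together give the following.

\begin{corollary}\label{cor:main}
Let $0\le\beta\le1$, $0<r\le2$, and $\al_t=\al_0(t+1)^{-\lambda}$ with
$1/2<\lambda\le1$. The following are equivalent.
\begin{enumerate}
\item Every system satisfying (F$[r]$), (V$[\beta]$), (N1) and (N2) has
almost surely bounded iterates.
\item For every such system that also satisfies (S), $\bth_t\to\bz$ almost
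surely.
\item $\lambda>1/p(r,\beta)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion of the Theorems}

\subsubsection{Theorem \ref{thm:upper}}

We smooth $V$ at a scale $h$. The Hessian is then of order $h^{\beta-1}$,
while the inequality $\Vd\le0$ is violated by an amount of order $h^m$.
Thus one step costs $\al_t^2h^{\beta-1}+\al_th^m$, and the best choice of
$h$ gives $\al_t^p$. The idea of letting the smoothing scale shrink with
time is taken from \cite{NM}. We use convolution in place of the Moreau
envelope, together with a commutator estimate of the kind found in
\cite{CET}. This allows us to exploit the smoothness of both $V$ and $\f$.
If $\beta<1$ and $r>\beta$, then $p$ exceeds the exponent $1+\beta$ of
\cite{Lei}.

\subsubsection{Theorem \ref{thm:rough}}

In this example the ODE has a first integral whose level sets carry
ripples of wavelength $h$ and height $h^{1+\beta}$, at infinitely many
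scales $h$. The variance of the noise depends on the phase of the ripple.
As a result, the iterates linger where the field points outward. The proof
uses a perturbed test function, a standard tool in averaging \cite{KY}.

\subsubsection{Theorem \ref{thm:rational}}

A rational field has no fine structure, so the roughness of $V$ has to come
from the dynamics. The field \eqref{eq:field} has heteroclinic cycles of
the type studied by Guckenheimer and Holmes \cite{GH}. At one of the
saddles, the ratio of the contraction rate to the expansion rate is $s/2$.
Such a saddle turns a displacement $\al^{1/2}$ into the much larger
displacement $\al^{s/4}$. For diffusions with small noise this effect is
well known \cite{SH,Bakhtin}. Our field converts the square of the larger
displacement into outward motion. Each circuit thus gains about
$\al^{s/2}$ and takes a time of order $\log(1/\al)$. Along an exact
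trajectory the gains are summable, because they are paid for by the
decrease of $D$. The noise keeps restoring $D$.

\subsubsection{Significance of the Hessian Bound and of Assumption (F4)}

By Theorem \ref{thm:strict}, both conclusions of Theorem \ref{thm:MV}
become false if the Hessian bound is replaced by any H\"older bound of
exponent $\beta<1$ on $\nabla V$. This is so even when $\f$ and $V$ are
$C^\infty$, (F4) holds, and the noise is Gaussian.

It follows from Theorem \ref{thm:MV} that these smooth fields possess
\emph{no} Lyapunov function with quadratic bounds and a bounded Hessian.
So in the converse theorem of \cite{MV}, exponential stability cannot be
relaxed to global asymptotic stability with a uniformly bounded overshoot
ratio.

In \cite{MV}, Assumption (F4) serves to construct $V$. Corollary
\ref{cor:main} shows that smoothness of $\f$ also affects the algorithm
itself, because $p(2,\beta)>p(1,\beta)$ for all $0<\beta<1$. The two
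exponents agree at $\beta=0$ and at $\beta=1$.

\section{Proofs of the Theorems}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from
line to line.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $Z$ be a random vector with an even $C^\infty$ density $\kappa$
supported in the unit ball. For $0<h\le1/2$, define
\[
\bth':=\bth+h\rho(\bth)Z,\qquad V_h(\bth):=E\,V(\bth').
\]
Write $\rho=\rho(\bth)$. Put $\mathbf q=\nabla V(\bth)$ if $\beta>0$, and
$\mathbf q=\bz$ if $\beta=0$. In either case
\begin{equation}\label{eq:osc}
\nm{\nabla V(\bth')-\mathbf q}\le C\rho h^\beta\quad\text{almost surely}.
\end{equation}
Let $J_0=E\nabla V(\bth')$ and $J_1=E\IP{Z}{\nabla V(\bth')}$. Then
\[
\nabla V_h=J_0+hJ_1\nabla\rho,\qquad \partial_hV_h=\rho J_1 .
\]
Since $EZ=\bz$, \eqref{eq:osc} gives $|J_1|\le C\rho h^\beta$. Therefore
\begin{equation}\label{eq:Vh}
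|\partial_hV_h|\le C\rho^2,\qquad |V_h-V|\le Ch\rho^2,\qquad
1+V_h\ge c\rho^2\ \text{ for small }h .
\end{equation}

Next we bound the Hessian. Both $J_0$ and $J_1$ are integrals of
$\nabla V(\mathbf y)$ against a kernel
$(h\rho)^{-d}k((\mathbf y-\bth)/(h\rho))$, where $k(\mathbf z)$ is
$\kappa(\mathbf z)$ or $\mathbf z\kappa(\mathbf z)$. The integral of such a
kernel over $\mathbf y$ does not depend on $\bth$. So its $\bth$-derivative
has integral zero, and this derivative has $L^1$ norm at most $C/(h\rho)$.
After differentiating we may thus subtract $\mathbf q$ from
$\nabla V(\mathbf y)$, and \eqref{eq:osc} gives
$\nm{\nabla J_0}+\nm{\nabla J_1}\le Ch^{\beta-1}$. As
$\nm{\nabla\rho}\le1$ and $\nm{\nabla^2\rho}\le1/\rho$, we obtain
\begin{equation}\label{eq:hess}
\nm{\nabla^2V_h}\le Ch^{\beta-1}\quad\text{on }\R^d .
\end{equation}

For the derivative along the ODE, we have
\[
\IP{\nabla V_h(\bth)}{\f(\bth)}=E\Vd(\bth')
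+E\IP{\nabla V(\bth')}{\f(\bth)-\f(\bth')}+O(\rho^2h^{1+\beta}).
\]
If $r\le1$, the middle term is $O(\rho^2h^r)$. If $r>1$, then by
\eqref{eq:osc} it equals
$\IP{\mathbf q}{\f(\bth)-E\f(\bth')}+O(\rho^2h^{1+\beta})$, and
$\nm{\f(\bth)-E\f(\bth')}\le L\rho h^r$ because $EZ=\bz$. If $r<\beta$, we
use instead the estimate $\IP{\nabla V_h}{\f}=\Vd+O(\rho^2h^\beta)$, which
follows directly from \eqref{eq:osc}. In all cases,
\begin{equation}\label{eq:comm}
\IP{\nabla V_h}{\f}\le-\psi_h+C\rho^2h^m,
\end{equation}
where $\psi_h(\bth)\ge0$ equals $-E\Vd(\bth')$ if $r\ge\beta$, and
$-\Vd(\bth)$ otherwise.

Now choose $h_t=\al_t^{1/(m+1-\beta)}$. Then $h_t$ decreases to zero, and
$\al_th_t^m=\al_t^2h_t^{\beta-1}=\al_t^p$. Put $z_t=1+V_{h_t}(\bth_t)$.
Taylor's theorem, (N1), (N2) and \eqref{eq:Vh}--\eqref{eq:comm} give, for
large $t$,
\[
E(z_{t+1}|\F_t)\le\bigl[1+C\al_t^p+C(h_t-h_{t+1})\bigr]z_t
-\al_t\psi_{h_t}(\bth_t).
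\]
By Theorem \ref{thm:RS}, almost surely $z_t$ converges and
$\sum_t\al_t\psi_{h_t}(\bth_t)<\infty$. The first conclusion now follows
from \eqref{eq:Vh}.

Suppose that (S) holds and that $\lim_tV(\bth_t)>0$ on such a sample path.
Then $\bth_t$ eventually stays in a compact set that excludes the origin.
Since $h_t\to0$, (S) gives $\liminf_t\psi_{h_t}(\bth_t)>0$. This is
impossible if $\sum_t\al_t=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}}

\begin{proof}
Here $r\le m$, so it is enough to construct a field satisfying (F$[m]$).
We assume that $m<1+\beta$ until the last step.

\medskip\noindent\textbf{Step 1: The field.}
Put $\nu=1+\beta-m\in(0,1]$. Let $\Lambda>64$ be an integer, to be chosen
later. For $k\ge1$ define
\[
N_k=\Lambda^k,\qquad h_k=N_k^{-1/\nu},\qquad H_k=h_k\sqrt{N_k}.
\]
These numbers satisfy
\begin{equation}\label{eq:scales}
N_kh_k^{1+\beta}=h_k^m,\qquad H_k^2=h_k^{m+1-\beta},\qquad N_kh_k\le1,
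\qquad H_{k+1}\le\Lambda^{-1/2}H_k .
\end{equation}
We use three trigonometric polynomials,
\[
P(X)=\cos X-2\sin X-\tfrac14\sin2X,\qquad W(X)=-\cos X,\qquad
a(X)=2+\cos X .
\]
They are chosen so that
\begin{equation}\label{eq:cell}
P'+W'+aW''\equiv\tfrac12 .
\end{equation}
Fix smooth functions $\chi$ and $\omega$ with values in $[0,1]$. The
function $\chi(y)$ equals $1$ for $1/2\le|y|\le1$ and is supported in
$1/4<|y|<2$. The function $\omega$ equals $1$ on $[1,2]$ and is supported
in $(1/2,3)$.

Write $\bth=(u,v,x,z)$, and let $(R,\tau)$ be polar coordinates in the
$(u,v)$-plane. Define
\[
X_k=N_k\tau+x/h_k,\qquad
U_k=h_k^{1+\beta}\omega(R)\chi(x/H_k)P(X_k),\qquad
g_k=(\partial_\tau-x\partial_x)U_k .
\]
These are smooth functions of $(u,v,x)$, because $N_k$ is an integer.
Their supports are disjoint for different $k$. By \eqref{eq:scales},
\begin{equation}\label{eq:gk}
g_k=h_k^m\omega(R)\bigl[\chi(x/H_k)P'(X_k)+O(N_k^{-1/2})\bigr],
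\end{equation}
\begin{equation}\label{eq:der}
\nm{\nabla^jU_k}\le Ch_k^{1+\beta-j},\qquad
\nm{\nabla^jg_k}\le Ch_k^{m-j},\qquad j=0,1,2,
\end{equation}
with constants that do not depend on $k$ or $\Lambda$. Put $U=\sum_kU_k$
and $g=\sum_kg_k$. By \eqref{eq:der}, the $U_k$ are uniformly bounded in
the H\"older space $C^{1+\beta}$, and the $g_k$ in $C^m$, where the
exponent $1$ is read as ``Lipschitz.'' Any two points meet at most two of
the supports. Hence $U\in C^{1+\beta}$ and $g\in C^m$ in the same sense.

With $B(z)=z\sqrt{1+z^2}$ and $\Psi(y)=\sqrt{1+y^2}-1$, define
\begin{equation}\label{eq:field4}
\f=\bigl(-v,\ u,\ -x,\ g/B'(z)\bigr),\qquad
V=R^2+x^2+\Psi(B(z)-U).
\end{equation}
The quantity $B(z)-U$ is a first integral, so $\Vd=-2x^2$ for $x\ne0$.
The function $V$ is positive away from the origin, is comparable to
$\nm{\bth}^2$ near the origin, and equals $\nm{\bth}^2+O(1)$. This gives
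the quadratic bounds. The functions $U$, $\Psi'$ and $B''$ are bounded,
and $\Psi''(y)=O((1+|y|)^{-3})$. It follows that $\nabla V$ is the sum of
a globally Lipschitz map and the bounded map $-\Psi'(B-U)\nabla U$, which
is $\beta$-H\"older if $\beta>0$. Thus (V$[\beta]$) holds.

The function $g$ has compact support in $(u,v,x)$, and $1/B'$ and its
derivatives are $O(1/(1+|z|))$. Therefore the $C^m$ norm of $g/B'$ on the
unit ball about $\bth$ is $O(1/\rho(\bth))$. Since $m\le2$, this gives
(F$[m]$).

\medskip\noindent\textbf{Step 2: The noise.}
Let $K\ge1$ be a constant, to be chosen later. Let $k(t)$ be the largest
$k$ such that $H_k^2\ge K\al_t$. The noise is zero at the finitely many
times for which there is no such $k$. At other times, only its
$x$-component is nonzero, and this component equals
\[
\pm\bigl(2a(X_k)H_k^2/\al_t\bigr)^{1/2},\qquad k=k(t).
\]
Here $X_k$ is evaluated at $\bth_t$, and the signs are independent and
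fair. The noise is uniformly bounded, because $H_{k(t)+1}^2<K\al_t$ and
$H_k/H_{k+1}$ is constant. Moreover $k(t)$ increases to infinity, and by
\eqref{eq:scales},
\begin{equation}\label{eq:div}
\sum_t\al_th_{k(t)}^m=\infty,\qquad\text{since }\
\al_th_{k(t)}^m\ge\al_t^p .
\end{equation}

Start from $(R_0,0,0,0)$, where $R_0=2\prod_t(1+\al_t^2)^{-1/2}$. Then
$\tau_{t+1}=\tau_t+\arctan\al_t$, and $R_t$ increases to $2$. So
$\omega(R_t)=1$ for large $t$. Theorem \ref{thm:RS}, applied to $x_t^2$,
shows that $x_t\to0$ almost surely.

\medskip\noindent\textbf{Step 3: A test function with positive drift.}
Let $F$ be a smooth function with $F(y)=y^2$ for $|y|\le1/2$ and
$F(y)=-\log|y|$ for $|y|\ge1$. Since $1\le a\le3$, the expression
\[
Q:=-yF'(y)+aF''(y)
\]
is at least $1$ if $|y|\le1/2$ or $|y|\ge1$. Elsewhere it is at least
$-C_0$, for some $C_0\ge1$. Put $c_0=1/(8C_0)$, so that
\begin{equation}\label{eq:Q}
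\tfrac12\chi(y)+c_0Q\ge c_0\quad\text{everywhere}.
\end{equation}
Define
\[
\Phi_k:=\Bigl[B(z)-\sum_{j<k}U_j\Bigr]
+h_k^{1+\beta}\chi(x/H_k)W(X_k)+c_0h_k^mF(x/H_k).
\]
Let $t$ be large, and suppose that $|x_t|\le1$. Take $k=k(t)$, drop the
indices $t$ and $k$, and put $y=x/H$. We write $\Delta$ for the increment
in one step, with $k$ held fixed, and $E_t$ for $E(\cdot|\F_t)$. In this
step, implied constants do not depend on $\Lambda$ or $K$, and $o(1)$
refers to $t\to\infty$. We have
\[
\Delta\tau=\al+O(\al^3),\quad \Delta y=-\al y\pm\sqrt{2a\al},\quad
\Delta X=N\Delta\tau+\sqrt N\,\Delta y .
\]
Since $\al\le H^2/K$, we also have
\[
\al y^2\le1/K,\qquad N\al\le1/K,\qquad \al=o(h^m).
\]
We treat the three terms of $\Phi_k$ in turn.

First, $\Delta B=\al g+O(\al^2)$. As a function of $(\tau,x)$, the sum
$\sum_{j<k}U_j$ has bounded first derivatives, and second derivatives of
order $h_{k-1}^{\beta-1}$. Also $(\Delta\tau)^2+(\Delta x)^2\le C\al H^2$.
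Hence
\[
E_t\Delta\sum_{j<k}U_j=\al\sum_{j<k}g_j+O(\al H^2h_{k-1}^{\beta-1}).
\]
Now $H^2h_{k-1}^{\beta-1}\le h^m\Lambda^{\beta-1}$ and
$|\sum_{j>k}g_j|\le Ch^m\Lambda^{-m}$. So \eqref{eq:gk} gives
\begin{equation}\label{eq:T1}
E_t\Delta\Bigl[B-\sum_{j<k}U_j\Bigr]
=\al h^m\bigl[\chi(y)P'(X)+O(\Lambda^{\beta-1}+\Lambda^{-m})+o(1)\bigr].
\end{equation}

The second term vanishes before and after the step if $|y|>3$. If
$|y|\le3$, then
\[
E_t\Delta X=N\al(1+o(1)),\qquad E_t(\Delta X)^2=N\al(2a+O(1/K)),\qquad
|\Delta X|\le C\sqrt{N\al},
\]
while $|E_t\Delta y|\le3\al$ and $|\Delta y|\le C\sqrt\al$. In the Taylor
expansion of $\chi(y)W(X)$, the terms that contain a derivative of $\chi$
therefore contribute $O(\al\sqrt N)$ to the mean. Since
$Nh^{1+\beta}=h^m$,
\begin{equation}\label{eq:T2}
E_t\Delta\bigl[h^{1+\beta}\chi W\bigr]
=\al h^m\bigl[\chi(y)(W'+aW'')(X)+O(K^{-1/2})+o(1)\bigr].
\end{equation}

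For the third term, $F''$ and $F'''$ are bounded and
$|\Delta y|\le C\sqrt\al$. Hence
\begin{equation}\label{eq:T3}
E_t\Delta\bigl[c_0h^mF\bigr]=\al h^m\bigl[c_0Q+O(1/K)+o(1)\bigr].
\end{equation}

Add \eqref{eq:T1}--\eqref{eq:T3}, and use \eqref{eq:cell} and
\eqref{eq:Q}. We can fix $\Lambda$ and $K$, independently of the step
sizes, so that
\begin{equation}\label{eq:posdrift}
E_t\Delta\Phi_k\ge\tfrac12c_0\,\al h^m
\end{equation}
whenever $t$ is large and $|x_t|\le1$.

\medskip\noindent\textbf{Step 4: Divergence.}
We have $|\partial_x\Phi_k|\le C(1+h^m/H)$ everywhere. So the conditional
variance of $\Delta\Phi_k$ is at most $C\al(H^2+h^{2m})\le C\al h^m$. By
\eqref{eq:div}, \eqref{eq:posdrift} and Lemma \ref{lem:drift},
\[
\sum_t\bigl[\Phi_{k(t)}(\bth_{t+1})-\Phi_{k(t)}(\bth_t)\bigr]=+\infty
\quad\text{almost surely}.
\]
On the set $|x|\le1$ we have $|\Phi_{k+1}-\Phi_k|\le Ckh_k^m$, which is
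summable in $k$. Since $k(t)$ is nondecreasing, the changes of index
contribute a finite total. Thus $\Phi_{k(t)}(\bth_t)\to\infty$. Finally,
$\Phi_k-B(z)$ is bounded on $|x|\le1$, uniformly in $k$. Hence
$z_t\to\infty$.

\medskip\noindent\textbf{Step 5: The case $m=1+\beta$.}
No ripples are needed in this case. Let $\chi_0$ be a smooth cutoff that
equals $1$ near $0$ and is supported in $(-1,1)$. Use \eqref{eq:field4}
with
\[
U=-\omega(R)\chi_0(x)|x|^m/m,\qquad g=-x\partial_xU .
\]
Again $U\in C^{1+\beta}$ and $g\in C^m$, so the assumptions hold. Use the
noise of Step 2 with $h_k=H_k=2^{-k}$ and $a\equiv1$, and put
$\Phi_k=B(z)+c_0h_k^mF(x/H_k)$. For large $t$ and small $|x_t|$ we have
$g=|x|^m$, and \eqref{eq:T3} gives
\[
E_t\Delta\Phi_k=\al h^m\bigl[|y|^m+c_0Q+O(1/K)+o(1)\bigr].
\]
Since $|y|^m\ge1/4$ for $|y|\ge1/2$, we have $|y|^m+c_0Q\ge c_0$
everywhere. So \eqref{eq:posdrift} holds for large $K$, and Step 4 applies
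without change.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rational}}

\begin{proof}
The $j$-th derivatives of $x_i/\rho$, and hence of $w_i$, are
$O(\rho^{-j})$. This proves the first assertion.

The first two terms of $\mathbf A$ are orthogonal to $\w$. Together with
Lagrange's identity, this gives
\begin{equation}\label{eq:ident}
\IP{\bth}{\f(\bth)}=G\nm{\bth}^2,\qquad
\IP{\bb}{\mathbf A}=-w_1\nm{\bb\times\w}^2+(s+4)G .
\end{equation}
The coordinate planes are invariant, and $D=G=0$ on them, so $V$ is
constant along solutions in these planes. Elsewhere,
$D=|x_1|^sx_2^2x_3^2/\rho^{s+4}$ is smooth, and
\[
\Vd/V=2G+D\bigl[-w_1\nm{\bb\times\w}^2+(s+4)G/\rho^2\bigr]
\le2G-4G+\tfrac32G\le0 .
\]
Here we used $w_1^{s/2}\ge w_1$ and $D\le1/4$. Also
$\nm{\bth}^2\le V\le e^{1/4}\nm{\bth}^2$. For $s\ge1$, the factor $e^D$ is
a $C^s$ function (Lipschitz if $s=1$) of the bounded vector $\bth/\rho$,
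whose $j$-th derivatives are $O(\rho^{-j})$. Hence (V$[s-1]$) holds. This
proves the second assertion. We prove the third in five steps.

\medskip\noindent\textbf{Step 1: The norm converges.}
Let $g=2G\nm{\bth}^2/\rho^4\ge0$. By \eqref{eq:ident}, the derivative of
$\rho^{-2}$ along the ODE is $-g$. The Hessian of $\rho^{-2}$ is
$O(\rho^{-4})$. Expand first in the increment $\al_t\f(\bth_t)$, whose
norm is at most $\rho(\bth_t)/2$ for large $t$, and then in the noise.
This gives
\[
E(\rho(\bth_{t+1})^{-2}|\F_t)\le\rho(\bth_t)^{-2}-\al_tg(\bth_t)+C\al_t^2 .
\]
By Theorem \ref{thm:RS}, almost surely
\begin{equation}\label{eq:sumg}
\nm{\bth_t}\to R_\infty\in[0,\infty],\qquad
\sum_t\al_tg(\bth_t)<\infty .
\end{equation}
We must show that $R_\infty=\infty$.

\medskip\noindent\textbf{Step 2: The limit is not zero.}
By \eqref{eq:ident}, $\nm{\bth+\al\f(\bth)}\ge\nm{\bth}$. For a standard
Gaussian $\bxi$, the law of $\nm{\mathbf y+\al\bxi}$ depends only on
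$\nm{\mathbf y}$, and is stochastically increasing in $\nm{\mathbf y}$. By
induction, $\nm{\bth_t}$ stochastically dominates
$\nm{\sum_{j<t}\al_j\bxi_{j+1}}$. Therefore
$\Pr\{\nm{\bth_t}\le\e\}\le\Pr\{\al_0\nm{\bxi_1}\le\e\}$ for all $t\ge1$
and $\e>0$. Fatou's lemma gives $\Pr\{R_\infty=0\}=0$.

\medskip\noindent\textbf{Step 3: Reduction to the coordinate planes.}
Call $\sum_{t\le j<n}\al_j$ the \emph{duration} from $t$ to $n$. Consider
a sample path on which \eqref{eq:sumg} holds, $0<R_\infty<\infty$, and
$\sum_t\al_t\bxi_{t+1}$ converges. The last condition holds almost surely.
If $g(\bth_t)>2c$ infinitely often, then $g>c$ throughout a fixed positive
duration after each sufficiently late such time. This contradicts
\eqref{eq:sumg}. So $g$ vanishes on the limit set of $\{\bth_t\}$, which
is connected because $\bth_{t+1}-\bth_t\to\bz$.

Let $\mathcal Z$ be the union of the eight open rays on which $\w$ is a
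positive multiple of $\bb$, and let
\[
\Net_R:=\{\bth:\nm{\bth}=R,\ x_1x_2x_3=0\}.
\]
We conclude that either $\bth_t$ converges to a point of $\mathcal Z$, or
its distance from $\Net_{R_\infty}$ tends to zero.

The first alternative has probability zero. This is in the spirit of
\cite{Pem}, but a direct proof is short. The vector $\mathbf A$ vanishes
whenever $\w$ is a multiple of $\bb$, and
$x_i\partial_{x_i}=2w_i(\partial_{w_i}-\sum_jw_j\partial_{w_j})$ on
functions of $\w$. Therefore, on $\mathcal Z$,
\[
\operatorname{div}\f=2\sum_iw_i\,\partial_{w_i}A_i
=2w_1\sum_iw_i\bigl(\IP{\w}{\bb}-b_iw_i\bigr)>0 .
\]
Fix an integer $n$, and let
$\mathcal O=\{\operatorname{div}\f>0,\ \nm{\bth}<n\}$. Fix also a large
time $T$, and the values of all $\bxi_t$ with $t>T$. For $t\ge T$, the map
$\bth_t\mapsto\bth_{t+1}$ is injective, and its Jacobian determinant on
$\mathcal O$ is at least $1-C\al_t^2\ge1/2$. The product of these lower
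bounds is a positive number $c$.

Let $\mathcal S$ be the set of values of $\bth_T$ whose orbit stays in
$\mathcal O$ and approaches $\mathcal Z$. For each $\e>0$, $\mathcal S$ is
the increasing union over $j$ of its subsets whose orbits stay within $\e$
of $\mathcal Z$ from time $j$ on. The volume of each subset is at most
$1/c$ times the volume of the part of $\mathcal O$ within $\e$ of
$\mathcal Z$. Letting $\e\to0$ shows that $\mathcal S$ is a null set. Now
$\bth_T$ has a density and is independent of the later noise. A union over
$n$ and $T$ completes the argument.

\medskip\noindent\textbf{Step 4: One circuit.}
Fix $R>0$, and read coordinate indices modulo $3$. From \eqref{eq:field},
\begin{align*}
A_2&=w_1(2-2w_1^2+sw_1w_2)&&\text{if }x_3=0,\\
A_3&=sw_2&&\text{if }x_1=0,\\
A_1&=w_3(2+2w_1^2-sw_1w_3)&&\text{if }x_2=0.
\end{align*}
Thus $A_{i+1}>0$ when $x_{i-1}=0$ and $x_i\ne0$. The set $\Net_R$ is
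invariant, and on its arcs in the plane $x_{i-1}=0$ the ODE moves from
$\pm R\eb_i$ to $\pm R\eb_{i+1}$. At $\pm R\eb_i$ we also have
$A_{i-1}<0$: the values for $i=1,2,3$ are $-2w_1-2w_1^3$, $-2w_2$ and
$-sw_3$. Finally, the terms linear in $w_3$ cancel in $sA_1+2A_2$, so that
\begin{equation}\label{eq:ratio}
|sA_1+2A_2|\le C(x_1^2+x_2^2)\quad\text{on }\R^3 .
\end{equation}

Choose $\e\in(0,R/10)$ and $\mu>0$ such that
\[
A_{i+1}\ge\mu,\quad A_{i-1}\le-\mu\qquad\text{if }\
\bigl|\nm{\bth}-R\bigr|\le\e\ \text{ and }\ |x_{i-1}|,|x_{i+1}|\le2\e .
\]
Choose $T_0$ such that each ODE solution that starts on $\Net_R$ with
$x_{i-1}=0$ and $|x_{i+1}|\ge\e/2$ has $|x_i|\le\e/2$ from time $T_0$ on.
Let $L$ be the Lipschitz constant of $\f$. Let $\Tube$ be the open
$\delta$-neighborhood of $\Net_R$, where $\delta$ is so small that
$\delta e^{L(T_0+1)}\le\e/4$ and $\nm{\bb\times\w}$ is bounded away from
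zero on $\Tube$. This neighborhood is covered by the vertex regions and
the edge regions
\[
\mathcal V_i=\{\bth\in\Tube:|x_{i-1}|,|x_{i+1}|<\e\},\qquad
\mathcal E_i=\{\bth\in\Tube:|x_i|,|x_{i+1}|\ge\e\}.
\]

\medskip\noindent\emph{Claim.} There are $c,C>0$ such that the following
holds for all large $t$ and all $\bth_t\in\Tube$. With conditional
probability at least $c$, within a duration $C\log(1/\al_t)$ the iterates
either leave $\Tube$, or accumulate
$\sum_j\al_jg(\bth_j)\ge c\al_t^{s/2}$.

\medskip
We prove the Claim by combining three kinds of moves. A move is also
counted as successful if the iterates leave $\Tube$ during it. For a move
that starts at time $t$, write $\al=\al_t$ and $\ell=\log(1/\al)$. Since
$\lambda<1$, the step sizes stay in $[\al/2,\al]$ over any duration
$O(\ell)$, when $t$ is large. Call the noise \emph{quiet} if
\[
\Bigl\Vert\sum_{t\le j<n}\al_j\bxi_{j+1}\Bigr\Vert\le\ell\sqrt\al
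\]
for all $n$ within a duration $2\ell/\mu$ of $t$. By Doob's inequality
this has probability $1-O(1/\ell)$. When the noise is quiet, each single
step from a point of $\Tube$ is $o(1)$.

\medskip\noindent\emph{(a) From $\mathcal E_i$ to $\mathcal V_{i+1}$.}
A point of $\mathcal E_i$ lies within $\delta$ of a point of $\Net_R$ with
$x_{i-1}=0$ and $|x_{i+1}|\ge\e/2$. If the noise is quiet, Gronwall's
inequality keeps the iterates within $\e/3$ of the ODE solution from the
latter point, for a duration $T_0+1$. So within this duration there is a
first time at which $|x_i|<\e$. At that time the iterate is in
$\mathcal V_{i+1}$, and $|x_i|\ge\e/2$.

\medskip\noindent\emph{(b) From $\mathcal V_i$ to $\mathcal E_i$.}
Let $u_j$ and $v_j$ be the coordinates $x_{i+1}$ and $x_{i-1}$ of $\bth_j$,
and let $\zeta_j$ be the $(i+1)$-st coordinate of $\bxi_j$. Let $n$ be the
first time after $t$ at which $\bth_n\notin\Tube$, or $|u_n|\ge\e$, or
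$|v_n|\ge2\e$. For $t\le j\le n$ put
\[
\Pi_j=\prod_{t\le l<j}\bigl(1+\al_lA_{i+1}(\bth_l)\bigr),\qquad
\Pi'_j=\prod_{t\le l<j}\bigl(1+\al_lA_{i-1}(\bth_l)\bigr).
\]
Let $J=\sqrt{8/\mu}$, and let $k$ be the first time $j\ge t$ at which
$|u_j|\ge J\sqrt\al$. Let $t'$ be the first time whose duration from $t$
is at least $1$. If $k>t'$, then summing the recursion for $u_j$ gives
\[
\Bigl|\sum_{t\le j<t'}\al_j\zeta_{j+1}\Bigr|
\le(2+2\sup\nm{\mathbf A})J\sqrt\al .
\]
This sum is a centered Gaussian with variance at least $\al/2$. Hence
$k\le t'$ with probability at least some $c>0$.

If $k<n$, then for $k\le j\le n$,
\[
\frac{\Pi_k}{\Pi_j}u_j-u_k
=\sum_{k\le l<j}\frac{\Pi_k}{\Pi_{l+1}}\al_l\zeta_{l+1}.
\]
The right side, stopped at $n$, is a martingale. Its variance given $\F_k$
is at most $\al/\mu$, because $\Pi_k\le\Pi_{l+1}$ and
$\mu\al_l/\Pi_{l+1}\le1/\Pi_l-1/\Pi_{l+1}$. By Doob's inequality it stays
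below $J\sqrt\al/2$ in modulus with conditional probability at least
$1/2$. In that case
\begin{equation}\label{eq:unstable}
\tfrac12|u_k|\,\Pi_j/\Pi_k\le|u_j|\le2|u_k|\,\Pi_j/\Pi_k,
\qquad k\le j\le n .
\end{equation}
Thus, with probability bounded below, the following three things happen:
$k\le t'$; either $n\le k$ or \eqref{eq:unstable} holds; and the noise is
quiet. We work on this event.

Before time $n$ we have $|u_j|<\e$ and $\Pi_{j+1}\ge(1+\mu\al_j)\Pi_j$,
and $\Pi_j\le C$ for $j\le t'$. It follows from \eqref{eq:unstable} that
the duration from $t$ to $n$ is at most $2\ell/\mu$, and that
\begin{equation}\label{eq:Pi}
\Pi_n\le C\al^{-1/2},\qquad \sum_{t\le j<n}\al_ju_j^2\le C .
\end{equation}
For the second bound, note that $|u_j|\le4\e\,\Pi_j/\Pi_{n-1}$ for
$k\le j<n$, and $\sum_{t\le j<n}\al_j\Pi_j\le\Pi_n/\mu$.

In the corresponding formula for $v_j$, the noise terms carry the weights
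$\Pi'_j/\Pi'_{l+1}$. These lie in $(0,1]$ and are monotone in $l$. So
summation by parts gives
\begin{equation}\label{eq:stable}
|v_j-\Pi'_jv_t|\le2\ell\sqrt\al,\qquad t\le j\le n .
\end{equation}
In particular $|v_n|<2\e$ and $\sum_{t\le j<n}\al_jv_j^2\le C$. Hence,
unless $\bth_n\notin\Tube$, we have $|u_n|\ge\e$. The $i$-th coordinate
still exceeds $R/2$ in modulus, so $\bth_n\in\mathcal E_i$.

Suppose in addition that $i=3$ and $|v_t|\ge\e/2$. Then $u=x_1$ and
$v=x_2$. By \eqref{eq:ratio},
\[
\log\bigl(\Pi_n^s(\Pi'_n)^2\bigr)
\ge-C\sum_{t\le j<n}\bigl[\al_j(u_j^2+v_j^2)+\al_j^2\bigr]\ge-C .
\]
By \eqref{eq:Pi}, $\Pi'_n\ge c\al^{s/4}$. Since $s<2$, we have
$\ell\sqrt\al=o(\al^{s/4})$. So \eqref{eq:stable} shows that the move ends
with
\begin{equation}\label{eq:exit}
|x_2|\ge c\al^{s/4}.
\end{equation}

\medskip\noindent\emph{(c) The gain.}
Start in $\mathcal E_3$ at a point satisfying \eqref{eq:exit}, and let the
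noise be quiet. By Gronwall's inequality, over a duration $1$ each
coordinate $x_i$ differs by $O(\ell\sqrt\al)$ from its initial value
multiplied by $\prod_l(1+\al_lA_i(\bth_l))$. These products are bounded
away from zero. Hence $|x_1|,|x_3|\ge c$ and $|x_2|\ge c\al^{s/4}$
throughout. While the iterates are in $\Tube$, this gives
$g\ge c\al^{s/2}$.

\medskip
From any point of $\Tube$, alternate moves (a) and (b) until a move (a)
ends in $\mathcal V_3$. This takes at most six moves, and ends with
$|x_2|\ge\e/2$. Then make moves (b) and (c). The Claim follows from the
strong Markov property.

\medskip\noindent\textbf{Step 5: Conclusion.}
Starting from a large time $t_0$, let $t_{k+1}$ be the first time whose
duration from $t_k$ exceeds $C\log(1/\al_{t_k})$, with $C$ as in the Claim.
Then
\[
\sum_k\al_{t_k}^{s/2}\ge c\sum_{t\ge t_0}
\frac{\al_t^{1+s/2}}{\log(1/\al_t)}=\infty,
\]
because $\lambda(1+s/2)\le1$. Let $I_k$ be the indicator of the event that
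some iterate with index in $[t_k,t_{k+1}]$ lies outside $\Tube$, or that
$\sum_{t_k\le j<t_{k+1}}\al_jg(\bth_j)\ge c\al_{t_k}^{s/2}$. By the Claim,
$E(I_k|\F_{t_k})\ge c$. Lemma \ref{lem:drift} gives
$\sum_k\al_{t_k}^{s/2}I_k=\infty$ almost surely. In view of
\eqref{eq:sumg}, almost surely $\bth_t\notin\Tube$ infinitely often.

The set $\Tube$ is a neighborhood of $\Net_{R'}$ whenever $|R'-R|<\delta$.
By Step 3, therefore, $\Pr\{|R_\infty-R|<\delta\}=0$. Countably many such
intervals cover $(0,\infty)$. Together with Step 2, this proves that
$R_\infty=\infty$ almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}

\begin{proof}
We use the following fact twice. Given a function on $\R^d$ with a
positive infimum on each compact set, there is a positive $C^\infty$
function that lies below it, together with the norms of its first two
derivatives. It suffices to sum a locally finite partition of unity with
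small positive coefficients.

Let $\{\bth_t\}$ be the iterates for $\f$. Since $\nm{\bth_t}\to\infty$
almost surely, there are deterministic radii $r_t\to\infty$, with $r_0=0$,
such that
\[
\Pr\{\nm{\bth_t}\ge r_t\text{ for all }t\}\ge1-\delta/2 .
\]
Choose $\e$ so that $\e\le1$, the first two derivatives of
$\mathbf d(\bth):=\e(\bth)\bth$ are $O(1/\rho)$, and
\begin{equation}\label{eq:small}
\nm{\mathbf d(\bth)}\le\delta\,2^{-t-2}\quad\text{whenever }
\nm{\bth}\ge r_t .
\end{equation}
This is possible because \eqref{eq:small} imposes only finitely many
conditions on each compact set. Then $\tilde\f$ satisfies (F$[r]$), and in
the second case also (F4).

\medskip\noindent\textbf{Step 1: Divergence.}
We couple the iterates $\tilde\bth_t$ for $\tilde\f$ with $\bth_t$. In the
first case, generate the noise by the same rule and with the same signs as
before, and add one more term. With $\mathbf d=\mathbf d(\tilde\bth_t)$,
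this term equals $\mathbf d$ with probability $1-\nm{\mathbf d}$, and
$-(1-\nm{\mathbf d})\mathbf d/\nm{\mathbf d}$ with probability
$\nm{\mathbf d}$. It has mean zero and norm at most $1$, and its first
value cancels the damping.

In the second case, the two transition laws from a common point are
Gaussian with covariance $\al_t^2I$, and their means differ by
$\al_t\mathbf d$. Their total variation distance is at most
$\nm{\mathbf d}$, and we use a maximal coupling.

In both cases, if the processes agree at time $t$, then they separate at
the next step with probability at most $\nm{\mathbf d(\bth_t)}$. By
\eqref{eq:small}, they agree for all time with probability at least
$1-\delta$.

\medskip\noindent\textbf{Step 2: Strict decrease.}
The damping adds $-\e\IP{\bth}{\nabla V}$ to $\Vd$. So (S) holds if
$\IP{\bth}{\nabla V}$ is bounded below a.e.\ by a continuous function that
is positive away from the origin. For the function \eqref{eq:V},
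\[
\IP{\bth}{\nabla V}=\bigl(2+(s+4)D/\rho^2\bigr)V\ge2V .
\]
For the function in \eqref{eq:field4}, the decay of $\Psi''$ gives
\[
\IP{\bth}{\nabla V}\ge2R^2+2x^2+zB'(z)\Psi'(B(z))
-C\bigl(|U|+|R\partial_RU|+|x\partial_xU|\bigr).
\]
The last term vanishes for $R\le1/2$. By \eqref{eq:der}, its modulus is at
most $1/4$ if $\Lambda$ was chosen large enough. When $m=1+\beta$, the
same is true if $\chi_0$ was rescaled to have small enough support. We may
assume that these choices were made. Then
$\IP{\bth}{\nabla V}\ge R^2+x^2+zB'(z)\Psi'(B(z))$, as required.

\medskip\noindent\textbf{Step 3: A smooth Lyapunov function in the second
case.}
For a smooth function $\zeta$ with values in $(0,1]$, put
\[
\tilde D=(w_1+\zeta^2)^{s/2}w_2w_3,\qquad
\tilde V=\nm{\bth}^2e^{\tilde D}.
\]
Then $\tilde V$ is $C^\infty$. Along $\tilde\f$ we have $\dot w_i=O(w_i)$.
Both $(w_1+\zeta^2)^{s/2}$ and $w_1(w_1+\zeta^2)^{s/2-1}$ differ from
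$w_1^{s/2}$ by at most $\zeta^s$. Also $\zeta(w_1+\zeta^2)^{s/2-1}\le1$,
because $1\le s<2$. So for $x_1\ne0$, the derivatives of $\tilde D$ and
$D$ along $\tilde\f$ differ by at most $C(\zeta+\rho\nm{\nabla\zeta})$.

Choose $\zeta$ so that this bound is at most $\e$, and so that
$\nm{\nabla^j\zeta}\le\rho^{-j}$ for $j=1,2$. By Step 2, the derivative of
$\log V$ along $\tilde\f$ is at most $-2\e$ for $x_1\ne0$. Hence
$\IP{\nabla\tilde V}{\tilde\f}\le-\e\tilde V$ there, and by continuity
everywhere. Finally, $e^{\tilde D}$ is a $C^s$ function (Lipschitz if
$s=1$) of the bounded vector $(\bth/\rho,\zeta)$, so (V$[\beta]$) holds as
before.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Take $s=1$ in \eqref{eq:field}. The components of $\f$ are then quotients
of polynomials with integer coefficients, and $V$ satisfies the gradient
bound $\nm{\nabla V(\bth)}\le M\nm{\bth}$ of \cite{CG} almost everywhere.
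Let the noise be standard Gaussian, and let $\al_t=\al_0(t+1)^{-\lambda}$.
By Theorems \ref{thm:upper} and \ref{thm:rational}, the iterates are almost
surely bounded if $2/3<\lambda\le1$, and tend to infinity almost surely if
$1/2<\lambda\le2/3$. This is so however small $\al_0$ is, and even if the
algorithm starts at the origin.
\end{example}

\begin{example}
Let $\beta=1/2$ and $\lambda=3/5$. The condition
$\sum_t\al_t^{1+\beta}<\infty$ fails, since it requires $\lambda>2/3$.
Nevertheless, under (V$[1/2]$), (N1) and (N2), the iterates are bounded for
every field satisfying (F$[2]$), because $1/p(2,1/2)=4/7<3/5$. On the other
hand, $1/p(1,1/2)=3/5$. So there is a globally Lipschitz field satisfying
(V$[1/2]$) for which the same step sizes lead to divergence.
\end{example}

\begin{example}
Maps $\mathbf T$ that are nonexpansive in the maximum norm arise in
undiscounted reinforcement learning. Suppose that $\mathbf T(\bz)=\bz$,
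and put $\f(\bth)=\mathbf T(\bth)-\bth$ and $V(\bth)=\nm{\bth}_\infty^2$.
Where a single coordinate $x_i$ has the largest modulus,
$\Vd=2x_i(T_i(\bth)-x_i)\le0$. Thus (F$[1]$) and (V$[0]$) hold, and
$\sum_t\al_t^{3/2}<\infty$ ensures boundedness under (N1) and (N2). The
exponent $2/3$ already occurs in the analysis of nonexpansive maps by Bravo
and Cominetti \cite{BC}. Theorem \ref{thm:upper} shows that the Lyapunov
inequality is enough for boundedness. Theorem \ref{thm:rational} shows
that any improvement must use more than (V$[0]$) and the smoothness of
$\f$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

On the H\"older scale, the bounded Hessian in Vidyasagar's theorem is the
weakest hypothesis on $V$ under which square-summable step sizes are always
enough. Under weaker hypotheses the exponent $2$ must be replaced by
$p(r,\beta)$, and this exponent is optimal for both boundedness and
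convergence.

Some finer questions remain open. For $r\le1+\beta$, the condition
$\sum_t\al_t^p<\infty$ is necessary and sufficient among all nonincreasing
square-summable sequences. For $r>1+\beta$ we have proved necessity only
for power laws, including the critical one. The logarithmic time spent near
the saddles suggests that the exact criterion for general sequences may
contain a logarithmic factor.

In Theorem \ref{thm:strict}, the function $\phi$ in (S) may decay very
quickly at infinity, as the class $\mathcal B$ permits. Our examples
therefore do not decide whether the threshold $2/3$ is optimal under the
stronger decay condition of \cite{NM}. Finally, we do not know whether a
smooth planar field can attain the threshold of Theorem
\ref{thm:rational}.

\end{document}
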